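# A Short Proof of the Tail Bounds for Monotone Multivariate Location Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuo (2000) showed that the tail performance of a translation equivariant monotone location estimator with breakdown point $m/n$ lies between $m$ and $n-m+1$, under any one of three side conditions. A simpler proof is given here. The three conditions are treated together by one inequality, which compares the estimator with an arbitrary subsample of size $n-m+1$, and a union bound completes the argument. No order statistics are used. The third condition contains a limit that must be read as uniform in the direction, and an example shows that the theorem fails otherwise. The same argument yields Zuo's bounds for estimators of halfspace depth at least $m/n$. His refinements for L-estimators under uniformly light or heavy tails are also proved, with one assumption removed.

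*AMS Classification:* Primary 62G35; Secondary 62H12.

*Key words and phrases:* Tail behavior, breakdown point, monotonicity, halfspace depth, subsamples, union bound.

*Short running title:* A short proof of tail bounds.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations from a distribution $F(x-\theta)$ in $\mathbf R^d$, $d\ge1$, and that $T_n$ estimates $\theta$. With $n$ held fixed, how much rarer is a large error of $T_n$ than a large error of one observation? For $d=1$, Jurečková (1981) answered by comparing the logarithms of the two tail probabilities. He, Jurečková, Koenker and Portnoy (HJKP) (1990) connected this ratio with the breakdown point of Donoho and Huber (1983).

Zuo (2000) carried the connection to $\mathbf R^d$ by measuring tails with halfspaces. His main result, restated as Theorem 3.1 below, concerns translation equivariant monotone estimators with breakdown point $m/n$. It places the ratio between $m$ and $n-m+1$ in the limit, uniformly over directions, under any one of three side conditions. His proof takes the conditions in turn. In each case the estimator is enclosed between two order statistics of the projected sample, and the tails of these are expanded as binomial sums.

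In this paper the theorem is derived from a one-sided statement about subsamples: in no direction does $T_n$ overshoot *any* $n-m+1$ of the observations by more than a constant. To see this, one moves the chosen observations forward until they are level with the foremost of them. The estimator cannot retreat, and each side condition says where it ends up. Both tail bounds then follow by counting.

Section 2 states the subsample inequality and its probabilistic consequence. Section 3 presents the main theorem. Section 4 covers the halfspace median and L-estimators, and Section 5 compares the argument with earlier work. All proofs are in the Appendix. The first two of them form the complete proof of the main theorem, and they invoke no result from the literature.

## 2 A subsample inequality and a general result

Throughout, $T_n$ is measurable and translation equivariant, so we may take $\theta=0$. We write $X$ for one observation, $x=(x_1,\ldots,x_n)$ for a sample, and $u$ for a unit vector. Put

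$$p_u(a)=P(u'X>a),\qquad L_u(a)=-\ln p_u(a),\qquad B(T_n;u,a)=\frac{-\ln P(u'T_n>a)}{L_u(a)}.$$

The ratio is meaningful only when $p_u(a)>0$. We therefore take $X$ to be unbounded, and let $\underline B(T_n;a)$ and $\overline B(T_n;a)$ be the infimum and supremum of $B(T_n;u,a)$ over those $u$ with $p_u(a)>0$. Neither symmetry nor continuity of $F$ is assumed.

Fix $1\le m\le n$ and set $k=n-m+1$. The conclusion sought is

$$m\le\liminf_{a\to\infty}\underline B(T_n;a)\le\limsup_{a\to\infty}\overline B(T_n;a)\le n-m+1. \tag{2.1}$$

We say that $T_n$ satisfies the *subsample inequality* with slack $M\ge0$ if

$$u'T_n(x)\le\max_{i\in I}u'x_i+M\quad\text{for all }x,\text{ all }u,\text{ and every set }I\text{ of }k\text{ indices.} \tag{2.2}$$

A positive slack will be absorbed by the tail condition

$$\lim_{a\to\infty}\frac{L_u(a+c)}{L_u(a)}=1\quad\text{uniformly in }u,\text{ for each fixed real }c, \tag{2.3}$$

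which presupposes that every $p_u(a)$ is positive.

**Theorem 2.1** *If $T_n$ satisfies (2.2), then for all $u$ and $a$,*

$$p_u(a+M)^{k}\le P(u'T_n>a)\le\binom nm\,p_u(a-M)^m. \tag{2.4}$$

*If in addition $M=0$ or (2.3) holds, then (2.1) holds.*

**Remark 2.1** (i) Geometrically, (2.2) says that $T_n$ lies within distance $M$ of the convex hull of every subsample of size $k$. (ii) When $M=0$, (2.4) gives $B(T_n;u,a)\le n-m+1$ with no passage to the limit. (iii) Suppose that $u'T_n(x)\le0$ whenever all $u'x_i\le0$. Translating the sample by $-(\max_i u'x_i)u$ gives (2.2) with $m=1$ and $M=0$. Hence (2.1) holds with the bounds $1$ and $n$, which is Theorem 2.1 of Zuo (2000). □

## 3 Tail bounds for monotone estimators

### 3.1 Monotonicity and breakdown

The definitions are those of Zuo (2000). The estimator is *monotone* if $u'T_n(x)\le u'T_n(y)$ whenever $y_i=x_i+c_iu$ with all $c_i\ge0$. It is *strongly monotone* if the same inequality holds whenever $u'x_i\le u'y_i$ for all $i$.

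The *replacement breakdown point* (RBP) is $m/n$ if $m$ is the least number of observations whose replacement can make $\|T_n\|$ arbitrarily large. As in Zuo's paper, it is taken not to depend on the sample. Two exact fit conditions are used, again with $k=n-m+1$.

*C-Plane:* any hyperplane that contains $k$ of the observations also contains $T_n$.

*C-Spot:* if $k$ of the observations equal the same point, then $T_n$ equals that point.

### 3.2 The main theorem

**Theorem 3.1** (Zuo (2000), Theorem 3.1) *Let $T_n$ be translation equivariant with RBP $=m/n$. Then (2.1) holds in each of the following cases:*

(A) *$T_n$ is monotone and satisfies C-Plane;*

(B) *$T_n$ is strongly monotone and satisfies C-Spot;*

(C) *$T_n$ is strongly monotone and $F$ satisfies (2.3).*

**Remark 3.1** (i) The proof establishes (2.2), with $M=0$ in cases (A) and (B). Thus (2.4) holds in all three cases. (ii) The RBP is used only in case (C), and only at the sample $(0,\ldots,0)$. (iii) Zuo writes the limit in (C) without a quantifier on $u$. If it is assumed for each $u$ separately, (2.4) still places the lower and upper limits of $B(T_n;u,a)$ in $[m,n-m+1]$ for each $u$. For $d=1$ this is (2.1). In general, however, (2.1) requires the uniform reading, whatever proof is used, as the next result shows. □

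**Proposition 3.1** *In $\mathbf R^2$, for every $n$, there are a translation equivariant, strongly monotone $T_n$ with RBP $=1/n$ and a distribution $F$ such that $L_u(a+c)/L_u(a)\to1$ for each fixed $u$ and $c$, while $\liminf_{a\to\infty}\underline B(T_n;a)=0$.*

## 4 Tail bounds for non-monotone estimators

### 4.1 The halfspace median

A point $z$ has *halfspace depth* at least $m/n$ in the sample $x$ if, for every $u$, at least $m$ observations satisfy $u'x_i\ge u'z$. A halfspace median is a point of greatest depth (Tukey (1975), Donoho and Gasko (1992)).

**Theorem 4.1** *If $T_n$ has halfspace depth at least $m/n$ in every sample, then (2.4) holds with $M=0$, and (2.1) holds.*

**Remark 4.1** (i) For the halfspace median this is Theorem 4.1 of Zuo (2000). (ii) For the univariate median one may take $m=\lfloor(n+1)/2\rfloor$, which gives his Corollary 4.1. □

### 4.2 L-estimators

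A multivariate L-estimator can be written as $T_n=\sum_i w_iX_i$, where the weights are nonnegative, sum to one, and may depend on the sample.

**Theorem 4.2** *Let $T_n$ be of this form, with halfspace depth at least $m/n$ in every sample.*

(i) *Suppose that all weights are at most $1/c$ in every sample, for a constant $c\ge1$, and that $L_u(a)/(ba^r)\to1$ uniformly in $u$, for some $b>0$ and $r\ge1$. Then (2.1) holds with the lower bound raised to $\max\{m,c\}$.*

(ii) *Suppose that at least $s\ge1$ weights are at least $c^*$ in every sample, for constants $s$ and $c^*>0$, and that $L_u(a)/(\gamma\ln a)\to1$ uniformly in $u$, for some $\gamma>0$. Then (2.1) holds with the upper bound lowered to $\min\{n-m+1,\,n-s+1\}$.*

**Remark 4.2** (i) This contains Theorem 4.2 of Zuo (2000). The integrability condition (2) in the first part of that theorem is not needed in any dimension. (ii) For the sample mean, $m=1$ and $c=s=n$. Both $\underline B$ and $\overline B$ therefore tend to $n$ under the tail assumption of part (i), and to $1$ under that of part (ii). □

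## 5 Concluding Remarks

The tail measure and the bounds $1$ and $n$ originate with Jurečková (1981). The link with the breakdown point for monotone univariate estimators is due to HJKP (1990), and the univariate theory was developed further by Kušnier and Mizera (2001). Lopuhaä and Rousseeuw (1991) obtained a multivariate version for the Euclidean norm under spherical symmetry. The closest work is Zuo (2000), which contains the only earlier proof of Theorem 3.1 known to the present writer.

Several ingredients are borrowed. Moving observations into an exact fit position and appealing to monotonicity is the device of Zuo's proof, which extends the result of HJKP. Inequality (2.2), taken over all $u$ and $I$, is equivalent to his pair of order statistic bounds. For $M=0$ it is a standard description of depth regions; see Donoho and Gasko (1992). Bounding a tail from below by one product event also appears in Zuo's proofs of his Theorems 4.1 and 4.2, and our proof of Theorem 4.2(ii) is essentially his.

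The simplification comes from working with an arbitrary subsample in place of ranked data. Nothing has to be sorted or recentered at an order statistic. The two bounds in each of the three cases become one inequality, proved once. The exact distribution of order statistics is replaced by a union bound, which also makes the uniformity in $u$ explicit. Finally, the halfspace median no longer needs a probabilistic argument of its own.

## Appendix: Proofs

**Proof of Theorem 2.1.** If fewer than $m$ of the $u'X_i$ exceed $a-M$, then some $k$ of them are at most $a-M$, and (2.2) gives $u'T_n\le a$. So $u'T_n>a$ requires some $m$ of them to exceed $a-M$. The union bound over the $\binom nm$ choices gives the right side of (2.4).

Applied to $-u$, (2.2) reads $u'T_n\ge\min_{i\le k}u'X_i-M$. So $u'T_n>a$ whenever the first $k$ of the $u'X_i$ exceed $a+M$. This gives the left side.

Taking logarithms, for large $a$,

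$$m\,\frac{L_u(a-M)}{L_u(a)}-\frac{\ln\binom nm}{L_u(a)}\le B(T_n;u,a)\le k\,\frac{L_u(a+M)}{L_u(a)}.$$

Here $L_u(a)\ge-\ln P(\|X\|>a)\to\infty$ uniformly in $u$. The ratios $L_u(a\pm M)/L_u(a)$ equal $1$ if $M=0$, and tend to $1$ uniformly under (2.3). This proves (2.1). □

**Proof of Theorem 3.1.** By Theorem 2.1 it suffices to verify (2.2), with $M=0$ in cases (A) and (B). In case (C), let $M$ be the supremum of $\|T_n\|$ over samples with at least $k$ zero entries. Such samples differ from $(0,\ldots,0)$ in at most $m-1$ places, so $M<\infty$.

Given $x$, $u$ and $I$, put $t=\max_{i\in I}u'x_i$. Keep $y_i=x_i$ for $i\notin I$, and for $i\in I$ set

$$y_i=x_i+(t-u'x_i)u\quad\text{in case (A)},\qquad y_i=tu\quad\text{in cases (B) and (C)}.$$

Then

$$u'T_n(x)\le u'T_n(y)\le t+M.$$

The first inequality is the assumed monotonicity. The second follows in case (A) from C-Plane for the hyperplane $\{z:u'z=t\}$, in case (B) from C-Spot, and in case (C) from $T_n(y)=tu+T_n(y_1-tu,\ldots,y_n-tu)$. □

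**Proof of Proposition 3.1.** Let $Z$ be standard exponential, $Y=(Z^2,Z)'$ and $v=(0,1)'$. Let $F$ be the equal mixture of the law of $Y$ and the standard bivariate normal law. Take $T_n=X_1+v$, which is translation equivariant and strongly monotone, with RBP $=1/n$.

Fix $u=(u_1,u_2)'$. If $u_1>0$ then $L_u(a)\sim\sqrt{a/u_1}$, and if $u=v$ then $L_u(a)\sim a$. For every other $u$ the variable $u'Y$ is bounded above, so $L_u(a)\sim a^2/2$. In all cases $L_u(a+c)/L_u(a)\to1$.

Now for $z\ge1$ take $\rho=\sqrt{1+4z^2}$, $u=(-1,2z)'/\rho$ and $a=z^2/\rho$, so that $a\sim z/2$ as $z\to\infty$. Then

$$u'Y=a-\frac{(Z-z)^2}{\rho},\qquad u'(Y+v)=a+\frac{2z-(Z-z)^2}{\rho}.$$

By the first identity, only the normal component contributes to $p_u(a)$, so $L_u(a)\sim z^2/8$. By the second,

$$P(u'T_n>a)\ge\tfrac12P(z<Z<z+1)=\tfrac12(1-e^{-1})e^{-z}.$$

Hence $B(T_n;u,a)=O(1/z)\to0$ along these pairs $(u,a)$. □

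**Proof of Theorem 4.1.** At least $m$ indices satisfy $u'x_i\ge u'T_n(x)$. Since $m+k>n$, every set of $k$ indices contains one of them. This is (2.2) with $M=0$, and Theorem 2.1 applies. □

**Proof of Theorem 4.2.** Theorem 4.1 gives (2.1), so only the bounds $c$ and $n-s+1$ remain.

(i) Put $V_i=(\max\{u'X_i,0\})^r$ and let $a>0$. By convexity, $u'T_n>a$ implies $a^r<\sum_iw_iV_i\le c^{-1}\sum_iV_i$.

Fix $0<\beta<b$. By the tail assumption there is a $v_0>0$, not depending on $u$, such that $P(V_i>v_0+t)\le e^{-\beta t}$ for all $t\ge0$. Thus the independent variables $V_i$ are stochastically dominated by $v_0+E_i/\beta$, where the $E_i$ are independent standard exponentials. With $h=\beta(ca^r-nv_0)$, which is positive for large $a$,

$$P(u'T_n>a)\le P(E_1+\cdots+E_n>h)=e^{-h}\sum_{j=0}^{n-1}\frac{h^j}{j!}.$$

The right side does not involve $u$, and its negative logarithm is asymptotic to $\beta ca^r$. Therefore $\liminf_{a\to\infty}\underline B(T_n;a)\ge c\beta/b$. Now let $\beta\uparrow b$.

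(ii) Let $a>0$. Suppose that $u'X_i>2a/c^*$ for $i\le n-s+1$ and that $\|X_i\|\le a$ for the other indices. One of the first $n-s+1$ weights is at least $c^*$, so its term contributes more than $2a$ to $u'T_n$. The remaining terms total at least $-a$. Hence

$$P(u'T_n>a)\ge p_u(2a/c^*)^{\,n-s+1}\,P(\|X\|\le a)^{s-1}.$$

The last factor tends to $1$, and $L_u(2a/c^*)/L_u(a)\to1$ uniformly in $u$. Taking logarithms gives $\limsup_{a\to\infty}\overline B(T_n;a)\le n-s+1$. □
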